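# Rank-Dependent Behavioral Entropy Generates Instance-Optimal Datasets for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets for offline reinforcement learning (RL) are often generated by maximizing an entropy, in the hope that one dataset will serve many tasks. We ask whether some objective produces, in every environment, a dataset nearly as good as the best one that could have been collected there. We show that Prelec's probability weighting, the basis of behavioral entropy (BE), gives such an objective when it is applied to the tail probabilities of $k$-nearest neighbor distances. In every Markov decision process (MDP) on compact metric spaces, the resulting dataset competes with the best adaptive collector that knows the dynamics, the smoothness of the rewards, and the label noise. One dataset does so for all moduli of continuity and all noise levels, with subpolynomial losses in regret and sample size. This guarantee holds exactly when Prelec's parameter satisfies $\alpha<1$. It fails by a polynomial factor for every additive function of the state occupancy, including Shannon entropy, Rényi entropy, and the original BE. For noisy labels and unknown dynamics that are at least as smooth as the rewards, we give an oracle-free algorithm that matches the same benchmark at equal budget, up to a factor polynomial in the horizon, the dimension, and the logarithm of the sample size.

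## 1 Introduction

A dataset collected without rewards can be relabeled and reused for many offline RL tasks, and its quality can matter as much as the choice of offline algorithm (Yarats et al., 2022). A standard way to collect one is to maximize an entropy of the occupancy measure (Hazan et al., 2019). In continuous spaces this is usually done through $k$-nearest neighbor ($k$-NN) rewards (Liu & Abbeel, 2021).

Existing theory says little about how close such a dataset is to the best one. The guarantee for Rényi entropy (Zhang et al., 2021) is a worst-case bound over tabular MDPs, as are the minimax results on exploration without rewards (Jin et al., 2020; Zhang et al., 2020; Li et al., 2024; Ridel & Cohen, 2026). Amortila et al. (2024) give upper bounds in terms of coverability, and Gu et al. (2026) study a family of additive coverage objectives. In metric spaces, adaptive discretization gives regret bounds for a single observed reward (Sinclair et al., 2019; Cao & Krishnamurthy, 2020).

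Closest to our question, Al-Marjani et al. (2023) meet prescribed visit counts in a tabular MDP with a nearly instance-optimal number of episodes. They deduce an instance-dependent upper bound for reward-free exploration. Viteri et al. (2026) show that several intrinsic rewards have dominated maximizers, under a criterion that allows unlimited collection time. We know of no result that compares downstream regret with that of the best possible dataset, in each individual continuous MDP and at finite sample size.

Suttle et al. (2025) proposed generating datasets with BE, which composes Shannon entropy with Prelec's probability weighting (Prelec, 1998; Suresh et al., 2024). They hypothesized that the weighting leads to better offline RL, and their experiments tended to favor $\alpha<1$. They also observed that performance depends on the objective in a complex way. This leaves open whether any objective is right for all environments and tasks.

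We answer this question. BE weights the probability of each outcome separately, as the original prospect theory did. Decision theory later moved the weighting to tail probabilities (Quiggin, 1982; Tversky & Kahneman, 1992), a form that Prashanth et al. (2016) applied to returns in RL. We apply it to $k$-NN distances and call the result *rank-dependent behavioral entropy* (RBE).

There are three difficulties. We need a lower bound that holds in every MDP, with no freedom to design a hard one. We must show that novelty seeking is not trapped by regions too large for any collector to cover. Finally, the cost of learning the dynamics must be bounded by the regret of a competitor who already knows them. Our contributions are as follows.

- **A lower bound in every MDP.** The regret attainable from any adaptive collector is bounded below by the reachable mass that it leaves uncovered, at every radius and neighbor count (Theorem 1).
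- **One dataset for all task classes.** Maximizing RBE with $\alpha<1$ nearly minimizes all these uncovered masses at once (Theorem 2). The dataset is therefore nearly optimal for every modulus of continuity and noise level (Theorem 3).
- **Instance optimality with unknown dynamics.** An oracle-free algorithm nearly matches the best collector and learner that know the dynamics (Theorem 4).
- **Necessity.** RBE with $\alpha\ge1$ and all additive occupancy entropies lose polynomial factors (Theorem 5).

## 2 Rank-Dependent Behavioral Entropy in Metric Spaces

**Environments and Collectors.** The state space $\mathcal S$ and action space $\mathcal A$ are compact metric spaces, scaled so that $\operatorname{diam}\mathcal S\le1=\operatorname{diam}\mathcal A$. Finite spaces with the discrete metric are included. We give $\mathcal X=\mathcal S\times\mathcal A$ the maximum metric $\rho$ and write $B(x,r)$ for closed balls.

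An MDP has a horizon $H$, an initial distribution, and Borel transition kernels $P_h$. We assume no densities and no reachability condition. Policies may be randomized and history dependent, so they are closed under mixtures. Let $d_h^\pi$ be the law of the state-action pair at step $h$ under $\pi$, and put
$$c_h(E)=\sup_\pi d_h^\pi(E).$$

A *collector* with budget $m$ runs $m$ episodes without seeing rewards, choosing each policy $\pi_t$ measurably from the earlier episodes. Its dataset consists of the pairs $x_{t,h}=(s_{t,h},a_{t,h})$. Its *mean occupancy* is $\nu_h=\frac1m\sum_t\operatorname{Law}(x_{t,h})$. This satisfies $\nu_h(E)\le c_h(E)$ for all Borel $E$, which we abbreviate as $\nu_h\le c_h$.

**Downstream Tasks.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Examples are $\min\{1,Mr^s\}$ with $M\ge1$ and $0<s\le1$. Every modulus is subadditive, satisfies $\omega(Mr)\le M\omega(r)$ for $M\ge1$, and satisfies $\omega(r)\ge r$ on $[0,1]$.

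The class $\mathcal F_\omega$ consists of rewards $f=(f_h)$, $f_h:\mathcal X\to[0,1]$, with $|f_h(x)-f_h(x')|\le\omega(\rho(x,x'))$. Each data point is labeled with $f_h(x_{t,h})$ plus independent $N(0,\sigma^2)$ noise, where $\sigma=0$ means exact relabeling. A possibly randomized *learner* maps the labeled dataset to a policy $\hat\pi$. Its regret is
$$\operatorname{Reg}=\sup_\pi J_f(\pi)-J_f(\hat\pi),\qquad J_f(\pi)=\sum_h\int f_h\,\mathrm dd_h^\pi .$$

**Definition 1.** For a fixed MDP and a collector $\mathcal C$, let
$$\operatorname{Risk}(\mathcal C;\omega,\sigma)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F_\omega}\mathbb E\operatorname{Reg},\qquad \operatorname{Opt}_m(\omega,\sigma)=\inf_{\mathcal C\text{ of budget }m}\operatorname{Risk}(\mathcal C;\omega,\sigma).$$

The collector and learner in this benchmark may be tailored to the MDP, to $\omega$, and to $\sigma$. By *instance optimality* we mean competing with it in every MDP.

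**Resolution.** Fix a budget $n\ge3$, a confidence level $\delta\in(0,1/2)$, and a resolution $\varepsilon\in(0,1/8]$. Let $\mathcal Y=\mathcal Y_S\times\mathcal Y_A$ be a product of finite $\varepsilon$-nets, and let $[x]\in\mathcal Y$ be the coordinatewise nearest net point. Let $L$ be the least positive integer with
$$2^L\ge\big(2nHL|\mathcal Y|/(\varepsilon\delta)\big)^{10}.$$
For subsets of $d$-dimensional normed spaces, $L=O(d\log(1/\varepsilon)+\log(nH/\delta))$. The resolution thus enters $L$ only logarithmically and can be taken very small.

**The Objective.** Let $R_{t,h,k}(x)$ be the distance from $x$ to its $k$th nearest neighbor among $x_{1,h},\dots,x_{t,h}$, with value $\infty$ if $k>t$. Define the *novel set*
$$E_t(h,k,r)=\{x:R_{t,h,k}(x)>r\}.$$
Let $\mathcal K$ be the set of powers of two in $[1,n]$, and let $\mathcal R=\{e^{-j/L}:j=0,1,\dots\}\cap[4\varepsilon,1]$. A *level* is a triple $\ell=(h,k,r)\in[H]\times\mathcal K\times\mathcal R$. There are $I\le HL^3$ levels. Prelec's weighting is $w(p)=e^{-\beta(-\log p)^\alpha}$, with $\alpha,\beta>0$.

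**Definition 2.** The **rank-dependent behavioral entropy** of $\pi$ relative to the first $t$ episodes is
$$\mathcal H_t(\pi)=\sum_{\text{levels }(h,k,r)}w\big(d_h^\pi(E_t(h,k,r))\big).$$
An **RBE collector** plays in episode $t$ a policy that maximizes $\mathcal H_{t-1}$ to within $\gamma/3$, where $\gamma=\alpha\beta(\log n)^{\alpha-1}w(1/n)$.

For $w(p)=p$, the sum over $r$ is, up to rounding and an affine change, the expected logarithm of the $k$-NN distance clipped to $[4\varepsilon,1]$. This is the usual reward derived from the Shannon entropy estimator of Kozachenko & Leonenko (1987). RBE replaces that expectation by a rank-dependent one. It does not involve $\omega$ or $\sigma$.

## 3 $k$-Nearest Neighbor Coverage

We measure coverage by the largest probability with which a policy can reach a poorly sampled point. For a dataset and for a probability measure $\nu$, respectively, put
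$$U_t(h,k,r)=c_h(E_t(h,k,r)),\qquad u_h^\nu(r,p)=c_h\{x:\nu(B(x,r))<p\}.$$
Let $u_h^*(r,p)$ be the infimum of $u^\nu_h(r,p)$ over probability measures $\nu\le c_h$. Our first result shows that uncovered mass always causes regret.

**Theorem 1.** *Consider any MDP and any collector $\mathcal C$ with budget $m$ and mean occupancies $\nu_h$. For every modulus $\omega$, noise level $\sigma\ge0$, step $h$, radius $r\in[4\varepsilon,1]$, and integer $k\ge1$,*
$$\operatorname{Risk}(\mathcal C;\omega,\sigma)\ \ge\ \frac{1}{2^{10}L^2}\,\min\Big\{\omega(r),\frac{\sigma}{\sqrt{k-1}}\Big\}\;u_h^{\nu_h}\Big(r,\frac k{2m}\Big).$$
*For $k=1$ the minimum is read as $\omega(r)$.*

Masses of small balls are known to govern prediction under covariate shift (Kpotufe & Martinet, 2018; Pathak et al., 2022; Zamolodtchikov, 2026). Policy optimization has an extra difficulty: the learner chooses its own test distribution, and may steer toward the few places that it happened to observe. We handle this by repeatedly shrinking the support of the prior to the part that the collector observes. A random partition avoids factors exponential in the dimension.

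Next we show that RBE nearly attains $u^*$ at all levels together, although the best $\nu$ may differ from level to level. For $\alpha<1$, define
$$\kappa=4e\left(\frac{2I(\log n)^{1-\alpha}}{\alpha\,w(1/n)}\right)^{1/\alpha},\qquad m=\Big\lfloor\frac n{16\kappa L}\Big\rfloor.\tag{1}$$
Then $\kappa\le C_\alpha(HL^4)^{1/\alpha}e^{(\beta/\alpha)(\log n)^\alpha}$. For fixed $\alpha<1$ and $\beta$, with $HL=n^{o(1)}$, this gives $\kappa=n^{o(1)}$ and $m=n^{1-o(1)}$. The choice $\beta=(\log n)^{-\alpha}$ makes $\kappa$ polynomial in $H$ and $L$.

**Theorem 2.** *Let $\alpha<1$ and suppose $m\ge1$ in (1). In any MDP, with probability at least $1-\delta$, the dataset of an RBE collector satisfies*
$$U_n(h,k,11Lr)\le3\kappa\,u_h^*\Big(r,\frac k{2m}\Big)+\frac{3L}m\qquad\text{for all levels }(h,k,r).$$

When $\alpha<1$, multiplying a tail probability by a constant has substantial value even if that probability is as small as $1/n$. A maximizer therefore gives every level a share of the novelty available to it, and a region that stays novel forever cannot monopolize the collector.

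## 4 Instance Optimality in Offline Reinforcement Learning

**Known Dynamics.** Combining the two coverage theorems gives our main result. Here and below, $C$ denotes an absolute constant.

**Theorem 3.** *Let $\alpha<1$ and suppose $m\ge1$ in (1). In any MDP, generate one dataset of $n$ episodes with an RBE collector. For every modulus $\omega$ and every $\sigma\ge0$ there is a learner such that, for each $f\in\mathcal F_\omega$, with probability at least $1-\delta$,*
$$\operatorname{Reg}\le CHL^5\Big(\kappa\operatorname{Opt}_m(\omega,\sigma)+\omega(\varepsilon)+\frac1m\Big).$$

The learner estimates the reward by $k$-NN averaging and plans in the MDP. The theorem says that knowing the task class before collection is worth only a subpolynomial factor.

**Unknown Dynamics.** Both maximizing RBE and planning use the dynamics. This can be avoided when the dynamics are continuous.

**Theorem 4.** *Let $\omega_0$ be a modulus. There is a collector with budget $Hn$, and for each $\omega\ge\omega_0$ and $\sigma\ge1$ a learner, none of which depends on the dynamics, with the following property. In every MDP with*
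$$\|P_h(\cdot\mid x)-P_h(\cdot\mid x')\|_{\mathrm{TV}}\le\omega_0(\rho(x,x'))\quad\text{for all }h,x,x',$$
*and for each $f\in\mathcal F_\omega$, with probability at least $1-\delta$,*
$$\operatorname{Reg}\le(HL)^C\big(\operatorname{Opt}_{Hn}(\omega,\sigma)+\omega(\varepsilon)\big).$$

The budgets on the two sides are equal, and there is no burn-in condition. Any bound on expected regret over $\mathcal F_\omega$, for any task-agnostic method in any one of these MDPs, therefore transfers to this algorithm up to the stated losses.

The collector does not maximize RBE itself. It enforces the sharing property behind Theorem 2 by running one Q-learner per level. The key step bounds the cost of Q-learning by a covering number, and then bounds that covering number by the benchmark using Theorem 1.

## 5 Comparison with Other Entropy Objectives

We now consider finite MDPs with $H=2$, at most $n$ states, at most $n$ actions, and the discrete metric. We take $\omega(r)=\min\{r,1\}$ and $\varepsilon=\delta=1/n$, so $L=O(\log n)$.

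Say that an objective *fails polynomially* if there is $c>0$ such that, for all large $n$, some such MDP, some $\sigma\in\{0,1\}$, and some budget-$n$ collector $\mathcal C$ maximizing the objective satisfy
$$\operatorname{Risk}(\mathcal C;\omega,\sigma)\ge n^c\Big(\operatorname{Opt}_{m}(\omega,\sigma)+\frac1{m}\Big),\qquad m=\lceil n^{1-c}\rceil.\tag{2}$$
In words, a polynomially smaller dataset gives polynomially smaller regret. By Theorem 3, this does not happen for RBE with fixed $\alpha<1$ and $\beta$.

**Theorem 5.**

*(a) RBE with fixed $\alpha\ge1$ and $\beta>0$ fails polynomially. On the hard MDP, (2) holds for every RBE collector.*

*(b) Every additive objective $\sum_{(h,s)\text{ reachable}}\phi_{h,s}(\mathbb P^\pi(s_h=s))$ fails polynomially, with $c=1/13$. Here $\phi_{h,s}:[0,1]\to[-\infty,\infty)$ is continuous, is finite on $(0,1]$, and may depend on $n$ and on the state and action sets. More precisely, the hard MDP has a maximizing state occupancy such that (2) holds for every collector with that mean state occupancy.*

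Part (a) includes the unweighted $k$-NN reward, $\alpha=\beta=1$. Part (b) needs no concavity and includes BE with all parameter values. For Shannon and Rényi entropy the maximizing state occupancy is unique, by strict concavity of the equivalent additive objective.

## 6 Conclusion

We showed that one reward-free dataset can be nearly optimal in every MDP, for all moduli of continuity and noise levels. Prelec weighting produces such a dataset when it acts on tail probabilities of $k$-NN distances, and for fixed parameters it does so exactly when $\alpha<1$.

The results have limitations. The factors in $H$ and $L$ are not optimized, and we make no computational or experimental claims. The benchmark is minimax over tasks, so it does not exploit the action gaps of a particular task. Moduli do not describe smoothness beyond Lipschitz. The assumption of Theorem 4 excludes typical deterministic continuous dynamics, which only Theorems 1–3 cover. Finally, Theorem 5(b) concerns the entropy objectives themselves, and makes no claim about the proxy reward implemented by Suttle et al. (2025).

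## References

- A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT, 2023.
- P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.
- G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.
- T. Cao, A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. NeurIPS, 2020.
- X. Gu, U. Mitra, T. Javidi. From relative entropy to minimax: A unified framework for coverage in MDPs. arXiv:2601.11890, 2026.
- E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- L. Kozachenko, N. Leonenko. Sample estimate of the entropy of a random vector. Problems of Information Transmission, 1987.
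- S. Kpotufe, G. Martinet. Marginal singularity, and the benefits of labels in covariate-shift. COLT, 2018.
- T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. JACM, 1999.
- G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
- H. Liu, P. Abbeel. Behavior from the void: Unsupervised active pre-training. NeurIPS, 2021.
- R. Pathak, C. Ma, M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. ICML, 2022.
- L. A. Prashanth, C. Jie, M. Fu, S. Marcus, C. Szepesvári. Cumulative prospect theory meets reinforcement learning: Prediction and control. ICML, 2016.
- D. Prelec. The probability weighting function. Econometrica, 1998.
- J. Quiggin. A theory of anticipated utility. Journal of Economic Behavior and Organization, 1982.
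- O. Ridel, A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- S. Sinclair, S. Banerjee, C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. POMACS, 2019.
- A. Suresh, C. Nieto-Granda, S. Martínez. Robotic exploration using generalized behavioral entropy. IEEE Robotics and Automation Letters, 2024.
- W. Suttle, A. Suresh, C. Nieto-Granda. Behavioral entropy-guided dataset generation for offline reinforcement learning. ICLR, 2025.
- A. Tversky, D. Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. Journal of Risk and Uncertainty, 1992.
- S. Viteri, L. Gomezjurado Gonzalez, C. Barrett. When do intrinsic rewards lead to exploration? arXiv:2610.02159, 2026.
- D. Yarats et al. Don't change the algorithm, change the data: Exploratory data for offline reinforcement learning. arXiv:2201.13425, 2022.
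- P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
- C. Zhang, Y. Cai, L. Huang, J. Li. Exploration by maximizing Rényi entropy for reward-free RL framework. AAAI, 2021.
- X. Zhang, Y. Ma, A. Singla. Task-agnostic exploration in reinforcement learning. NeurIPS, 2020.

## A Appendix: Proofs

### A.1 Preliminaries

The proofs of Theorems 2–4 each use fewer than $(2nHL|\mathcal Y|)^{10}$ concentration bounds, each failing with probability at most $2e^{-L}\le2^{-L}$. By the choice of $L$, they hold together with probability at least $1-\delta$. We work on this event.

**Lemma 1.** *Let $X_1,\dots,X_N\in[0,1]$ be adapted, with conditional means $p_t$. Each of the inequalities $\sum X_t\le2\sum p_t+L$ and $\sum p_t\le2\sum X_t+2L$ fails with probability at most $e^{-L}$.*

*Proof.* By convexity, the conditional expectations of $e^{X_t}$ and $e^{-X_t}$ are at most $e^{2p_t}$ and $e^{-p_t/2}$. Apply Markov's inequality to the two resulting supermartingales. ∎

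We also recall a property of the standard Q-learning weights.

**Lemma 2** (Jin et al., 2018, Lemma 4.1). *For $1\le i\le N$, let $\lambda_N^i=\frac{H+1}{H+i}\prod_{j=i+1}^N\big(1-\frac{H+1}{H+j}\big)$. These weights sum to one over $i$, and*
$$\sum_{i\le N}(\lambda_N^i)^2\le\frac{2H}N,\qquad\sum_{N\ge i}\lambda_N^i=1+\frac1H.$$

### A.2 Proof of Theorem 1

Let $\tau$ be the minimum in the statement, let $W=\{x:\nu_h(B(x,r))<k/2m\}$, and let $u=c_h(W)$. We may assume $\tau u>0$. The set $W$ is open because the balls are closed, so its projection $W_S$ on $\mathcal S$ is open. Fix $\pi$ with $d_h^\pi(W)\ge u/2$.

**Step 1: a partition.** We use the construction of Călinescu et al. (2001). Order $\mathcal Y_S$ uniformly at random, and independently draw $\varrho$ uniformly from $[r/4,r/2]$. Assign each state to the first net point within distance $\varrho$. Since $\varepsilon\le r/4$, this partitions $\mathcal S$ into Borel cells of diameter at most $r$.

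Put $\eta=r/(16L)$. Call $s$ *padded* if the first net point within $\varrho+\eta$ of $s$ is within $\varrho-\eta$ of it. In that case $B(s,\eta)$ lies in the cell of $s$.

If $s$ is not padded, then for some $i$ its $i$th nearest net point has distance within $\eta$ of $\varrho$ and precedes the $i-1$ nearer net points. This has total probability at most
$$\frac{8\eta}r\sum_{i\le|\mathcal Y_S|}\frac1i\le\frac12 .$$
We can therefore fix a partition for which, under $\pi$, the state $s_h$ is padded and lies in $W_S$ with probability at least $u/4$.

**Step 2: a family of tasks.** Let $C_i$, $i\in T_0$, be the cells that meet $W_S$. For each, choose $(s_i,a_i)\in W$ with $s_i\in C_i$. The sets $X_i=C_i\times B(a_i,r/4)$ are disjoint. Each lies in $B((s_i,a_i),r)$, so $\nu_h(X_i)<k/2m$. Define
$$g_i(x)=\tfrac14\min\{\tau,\ \omega(\operatorname{dist}(x,\mathcal X\setminus X_i))\}.$$
There is an action $a_i'$ at distance at least $1/2$ from $a_i$, and $g_i(s,a_i')=0$ for all $s$. For padded $s\in C_i$, we have $g_i(s,a_i)\ge\frac14\min\{\tau,\omega(\eta)\}\ge\tau/(64L)$.

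For $T\subseteq T_0$, consider the prior that sets
$$f_h=\tfrac12+\sum_{i\in T}\theta_ig_i$$
with independent uniform signs $\theta_i$, and sets the rewards at other steps to zero. Each $g_i$ has modulus $\omega/4$ and vanishes off $X_i$, so these tasks lie in $\mathcal F_\omega$. The expected optimal value is $\frac12+\Psi(T)$, where
$$\Psi(T)=\mathbb E_\theta\sup_{\pi'}\sum_{i\in T}\theta_i\int g_i\,\mathrm dd_h^{\pi'}.$$
We have $\Psi(\emptyset)=0$, and $\Psi$ is monotone by Jensen's inequality. Consider the policy that follows $\pi$ until step $h$ and then, in $C_i$, plays $a_i$ if $\theta_i=1$ and $a_i'$ otherwise. It shows that
$$\Psi(T_0)\ge\frac12\cdot\frac u4\cdot\frac\tau{64L}.\tag{3}$$

**Step 3: what the labels reveal.** The unlabeled dataset is independent of $\theta$. Condition on it, and let $N_i$ count its step-$h$ points in $X_i$. Let $q_i$ be the total variation distance between the laws of their labels under $\theta_i=1$ and $\theta_i=-1$.

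Always $q_i\le N_i$. For $\sigma>0$, the formula for two Gaussians with equal covariance gives $q_i\le\tau\sqrt{N_i}/(4\sigma)$. Since $\mathbb EN_i<k/2$, the first bound for $k=1$ and the second for $k\ge2$ give $\mathbb Eq_i\le1/2$.

Two laws at distance $q_i$ share a common component of weight $1-q_i$. We may therefore generate the labels as follows. Given the unlabeled data, include each $i\in T_0$ independently in a set $O$ with probability $q_i$. For $i\in T\setminus O$, draw the labels in $X_i$ from the common component. For $i\in T\cap O$, draw them from the remaining component, which depends on $\theta_i$.

The set $O$ is independent of $\theta$, and its law does not depend on $T$. Given $O$, the signs in $T\cap O$, and the learner's output, the other signs are still uniform. The learner's expected value is thus at most $\frac12+\mathbb E\Psi(T\cap O)$. Hence
$$\operatorname{Risk}\ge\Psi(T)-\mathbb E\Psi(T\cap O)\qquad\text{for every }T\subseteq T_0.\tag{4}$$

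**Step 4: telescoping.** Let $O_1,\dots,O_L$ be independent copies of $O$, and let $T_j=O_1\cap\dots\cap O_j$. Then $\mathbb P(T_L\neq\emptyset)\le|\mathcal Y|2^{-L}\le1/2$. Apply (4) to $T_0,\dots,T_{L-1}$, take expectations, and sum:
$$L\cdot\operatorname{Risk}\ge\Psi(T_0)-\mathbb E\Psi(T_L)\ge\Psi(T_0)/2.$$
Together with (3), this proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $b=\lfloor n/L\rfloor$. For $1\le i\le L$, *block* $i$ consists of episodes $(i-1)b+1,\dots,ib$. Episode $t$ is a *hit* for level $\ell=(h,k,r)$ if $x_{t,h}\in E_{t-1}(\ell)$. Call a run *$(\kappa,\Delta)$-fair* if, for every level $\ell$ and block $i$,
$$b\,U_{ib}(\ell)\le\kappa\big(\#\{\text{hits for }\ell\text{ in block }i\}+\Delta\big).\tag{5}$$
Note that $U_t(h,k,r)$ is nonincreasing in $t$ and in $r$.

**Lemma 3.** *For $\alpha<1$, the run of an RBE collector is $(\kappa,2L)$-fair, with $\kappa$ as in (1).*

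*Proof.* Fix $t$ and $\ell$. Let $p_t=d_h^{\pi_t}(E_{t-1}(\ell))$ and $\bar p=\max\{p_t,1/n\}$. We claim that $U_{t-1}(\ell)\le\kappa\bar p/2$.

Otherwise some policy reaches $E_{t-1}(\ell)$ with probability above $\kappa\bar p/2$. Mix it into $\pi_t$ with weight $\lambda=2e/\kappa\le1/2$. The probability at level $\ell$ becomes at least $e\bar p$. With $v=\log(1/\bar p)\in[1,\log n]$, that term of $\mathcal H_{t-1}$ gains at least
$$w(e\bar p)-w(\bar p)=\int_{v-1}^v\alpha\beta z^{\alpha-1}e^{-\beta z^\alpha}\,\mathrm dz\ge\gamma,$$
because the integrand is decreasing.

Every other probability $p$ remains at least $(1-\lambda)p$. Subadditivity of $z^\alpha$ gives $w((1-\lambda)p)\ge w(1-\lambda)w(p)$. The other terms therefore lose in total at most
$$I\,(1-w(1-\lambda))\le I\beta(2\lambda)^\alpha=\gamma/2.$$
The net gain exceeds $\gamma/3$, which contradicts the choice of $\pi_t$ and proves the claim.

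Summing the claim over block $i$ gives $bU_{ib}(\ell)\le\frac\kappa2(\sum_tp_t+1)$. Lemma 1 now gives (5). ∎

**Lemma 4.** *Fix $\kappa\ge1$ and suppose $m=\lfloor n/(16\kappa L)\rfloor\ge1$. If the run of any collector is $(\kappa,\Delta)$-fair, then for all levels*
$$U_n(h,k,11Lr)\le3\kappa\,u_h^*(r,k/2m)+(L+\Delta)/m.\tag{6}$$

*Proof.* Fix a level. We may assume $11Lr<1$, since otherwise the left side is zero. Choose $\nu\le c_h$ such that $W=\{x:\nu(B(x,r))<k/2m\}$ satisfies
$$u:=c_h(W)\le u_h^*(r,k/2m)+1/n .$$
This choice does not depend on the run. Let $Z$ be a maximal subset of $\mathcal X\setminus W$ with pairwise distances above $2r$. The balls $B(z,r)$, $z\in Z$, are disjoint and each has $\nu$-mass at least $k/2m$.

Let $\varrho_0=r$, and let $\varrho_i$ be the least element of $\mathcal R$ that is at least $\varrho_{i-1}+3r$. By induction, these radii exist for $i\le L$ and satisfy $\varrho_i\le e^{i/L}(1+3i)r\le11Lr$. Put $D_i=U_{ib}(h,k,\varrho_i)$.

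We count the hits for $(h,k,\varrho_i)$ in block $i$. By Lemma 1, at most $2bu+L$ of them lie in $W$. Assign each other hit to a point $z\in Z$ within distance $2r$. Hits assigned to the same $z$ are within $4r\le\varrho_i$ of each other, so each $z$ receives at most $k$ hits.

Suppose $z$ receives the hit $x_{t,h}$. Every $y\in B(z,r)$ is within $3r$ of $x_{t,h}$, so
$$R_{(i-1)b,h,k}(y)\ge R_{t-1,h,k}(x_{t,h})-3r>\varrho_{i-1}.$$
Thus $B(z,r)\subseteq E_{(i-1)b}(h,k,\varrho_{i-1})$, a set of $\nu$-mass at most $D_{i-1}$. So at most $2mD_{i-1}/k$ points $z$ receive a hit.

The number of hits is therefore at most $2mD_{i-1}+2bu+L$. Since $b\ge8\kappa m$, (5) yields
$$D_i\le\frac{D_{i-1}}4+2\kappa u+\frac{L+\Delta}{8m}.$$
Iterating from $D_0\le1$ gives $D_L\le4^{-L}+3\kappa u+(L+\Delta)/(6m)$. This implies (6), because $4^{-L}+3\kappa/n\le1/(2m)$. ∎

Theorem 2 follows from Lemmas 3 and 4. ∎

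### A.4 Proof of Theorem 3

Given $\omega$ and $\sigma$, define the local error
$$e_h(x)=\min\Big\{1,\ \min_{k\in\mathcal K}\big[\omega(R_{n,h,k}(x))+\sigma/\sqrt k\big]\Big\}.$$
The $k$-NN distance is 1-Lipschitz, so $e_h([x])\le e_h(x)+\omega(\varepsilon)$.

**Lemma 5.** *If (6) holds for all levels, then for all $\omega,\sigma,h$ and $\pi$,*
$$\int e_h\,\mathrm dd_h^\pi\le C\Big(\kappa L^4\operatorname{Opt}_m(\omega,\sigma)+L\omega(\varepsilon)+\frac{L(L+\Delta)}m\Big).$$
*If $\sigma\ge1$, then $\operatorname{Opt}_m$ may be replaced by $\sqrt{M/m}\,\operatorname{Opt}_M$ for any integer $M\ge m$.*

*Proof.* Let $\tau\in[5\omega(\varepsilon),1]$. Let $r$ be the least element of $\mathcal R$ with $\omega(r)\ge\tau$. Then $\omega(r)\le2\tau$, since either $r\le5\varepsilon$ or $\omega(re^{-1/L})<\tau$.

Let $k\ge1$ be the least power of two with $\sigma/\sqrt k\le\tau$. If $k\ge2$, minimality gives $\sigma/\sqrt k\ge\tau/\sqrt2$. In either case, Theorem 1 applied to every collector of budget $m$ gives
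$$u_h^*(r,k/2m)\le CL^2\operatorname{Opt}_m(\omega,\sigma)/\tau.\tag{7}$$
If $\sigma\ge1$, then $\sigma/\sqrt k\ge\tau/\sqrt2$ also holds for $k=1$. Applying Theorem 1 with budget $M$ and count $\lceil kM/m\rceil$ then gives (7) with $\sqrt{M/m}\operatorname{Opt}_M$ in place of $\operatorname{Opt}_m$.

If $k\le n$, then $\{e_h>23L\tau\}\subseteq E_n(h,k,11Lr)$. If $k>n$, then $k>2m$ and $u_h^*(r,k/2m)=1$. In both cases, (6) and (7) give
$$c_h\{e_h>23L\tau\}\le C\kappa L^2\operatorname{Opt}_m(\omega,\sigma)/\tau+(L+\Delta)/m.$$
Now use $\int e_h\,\mathrm dd^\pi_h=23L\int_0^1d_h^\pi\{e_h>23L\tau\}\,\mathrm d\tau$. Bound the integrand by one for $\tau<5\omega(\varepsilon)$. On the remaining range, the integral of $1/\tau$ is at most $\log(1/\varepsilon)\le L$. ∎

For $y\in\mathcal Y$, let $k$ attain the inner minimum in $e_h(y)$. Let $\hat f_h(y)$ be the mean label of the $k$ nearest step-$h$ points, clipped to $[0,1]$, and set $\hat f_h(x)=\hat f_h([x])$. The noise is independent of the dataset, so its mean over these points is at most $\sigma\sqrt{2L/k}$ in absolute value. Hence
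$$|\hat f_h(x)-f_h(x)|\le\sqrt{2L}\,\big(e_h(x)+2\omega(\varepsilon)\big)\qquad\text{for all }h,x.\tag{8}$$
The learner returns a policy that is optimal for $\hat f$ to within $1/m$. Its regret is at most $2\sum_h\sup_\pi\int|\hat f_h-f_h|\,\mathrm dd_h^\pi+1/m$. Theorem 2 and Lemma 5 finish the proof. ∎

### A.5 Proof of Theorem 4

In this section, $\lesssim$ means inequality up to a factor $(HL)^C$. Put
$$\bar n=Hn,\qquad A=\operatorname{Opt}_{\bar n}(\omega_0,1)+\omega_0(\varepsilon).$$
Enlarging the task class or the noise cannot decrease the benchmark, so $A\le\operatorname{Opt}_{\bar n}(\omega,\sigma)+\omega(\varepsilon)$. Theorem 1 with $r=1$ and $k=2\bar n+1$ gives $n^{-1/2}\lesssim\operatorname{Opt}_{\bar n}(\omega_0,1)\le A$.

Set $\kappa=11I$ and $m=\lfloor n/(16\kappa L)\rfloor$. If $m=0$, then $n\lesssim1$, so $1\lesssim A$ and the theorem follows from $\operatorname{Reg}\le H$. Assume from now on that $m\ge1$, so that $\bar n/m\lesssim1$.

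Let $r_0=1$, and for $j\ge1$ define $r_j$ by $\omega_0(r_j)=2^{-j}$. Let $J$ be the largest $j\ge1$ with $r_j\ge4L\varepsilon$, or zero if there is none. Then $J\le L$ and $2^{-J}\le8L\omega_0(\varepsilon)$.

**Step 1: the benchmark controls a covering number.**

**Lemma 6.** *For each $h$ and $1\le j\le J$, there is a set $W_j$ with $c_h(W_j)\lesssim2^jA$ whose complement is covered by $M_j\lesssim2^{-j}nA$ balls of radius $4r_j$.*

*Proof.* Take a collector of budget $\bar n$ whose risk for $(\omega_0,1)$ is at most $2A$. Let $\nu_h$ be its mean occupancy and put $\mu=2\bar n\nu_h$. For $r\in[4\varepsilon,1]$ and real $v\ge1$, Theorem 1 with $k=\lceil v\rceil$ gives
$$\min\{\omega_0(r),v^{-1/2}\}\;c_h\{x:\mu(B(x,r))<v\}\lesssim A.\tag{9}$$
Thus $W_j=\{x:\mu(B(x,r_j))<4^j\}$ satisfies the first claim.

Take a maximal set of points outside $W_j$ with pairwise distances above $4r_j$. It suffices to count them. We use a ball-growing argument (cf. Leighton & Rao, 1999).

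For each such point $z$, the masses $\mu(B(z,(1+i/L)r_j))$, $0\le i\le L$, lie in $[4^j,2\bar n]$. Since $2^L>2\bar n$, two consecutive masses have ratio at most two. Let $B_z$ be the smaller of those two balls, and let $v_z\ge4^j$ be its mass. The balls $B_z$ are disjoint, and $\mu(B(x,r_j/L))\le2v_z$ for all $x\in B_z$.

Group the points by the power of two $v$ with $v\le v_z<2v$. There are at most $L$ groups, and $v\ge4^j$ in each. The balls of a group with $M$ points have total $\nu_h$-mass at least $Mv/(2\bar n)$. Since $\nu_h\le c_h$, applying (9) with radius $r_j/L$ and threshold $4v$ gives
$$A\gtrsim\min\Big\{\frac{2^{-j}}L,\frac1{2\sqrt v}\Big\}\frac{Mv}{2\bar n}\ge\frac{2^jM}{2L\bar n}.$$
Summing over the groups proves the lemma. ∎

**Step 2: clustering the data online.** Fix $h$. The collector maintains sets of centers $Z_0,\dots,Z_J\subseteq\mathcal Y$. The set $Z_0$ is a single point, and the others start empty. After each episode and for each $j\ge1$, it keeps adding points $y\in\mathcal Y$ to $Z_j$ as long as one satisfies both of these conditions:

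- $y$ is farther than $30r_j$ from every center in $Z_j$;
- $B(y,10r_j)$ contains at least $4^j$ of the rounded points $[x_{t,h}]$ seen so far, counted with multiplicity.

The current *address* of $x$ is $(j,z)$, where $j$ is the largest index for which $[x]$ is within $30r_j$ of a center in $Z_j$, and $z$ is the oldest such center. Points that receive the same address $(j,z)$, at any times, are within $62r_j$ of each other.

Let $j_t$ be the index in the address of $x_{t,h}$ when it is visited. Let $n_{j,z}$ count the visits with address $(j,z)$ in the first $n$ episodes.

**Lemma 7.** *However the policies are chosen, $\operatorname{cost}_h:=\sum_{t\le n}2^{-j_t}+\sum_{(j,z)}\sqrt{n_{j,z}}\lesssim nA$.*

*Proof.* Fix $j\ge1$, and call the covering balls of Lemma 6 *pieces*. By Lemma 1, the number $N_j$ of visits to $W_j$ satisfies $N_j\lesssim2^jnA$.

Rounded points from one piece are within $10r_j$ of each other. Once a piece has been visited $4^j$ times, every later visit to it therefore has $j_t\ge j$. Hence
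$$\#\{t:j_t<j\}\le4^jM_j+N_j\lesssim2^jnA.$$
The balls $B(z,10r_j)$, $z\in Z_j$, are disjoint, and each holds at least $4^j$ rounded points. A piece contributes rounded points to at most one of them. Hence
$$|Z_j|\le M_j+4^{-j}N_j\lesssim2^{-j}nA.$$
The first bound gives
$$\sum_t2^{-j_t}=n2^{-J}+\sum_{j=1}^J2^{-j}\#\{t:j_t<j\}\lesssim nA.$$
The second bound and the inequality $\sqrt{n_{j,z}}\le2^j+2^{-j}n_{j,z}$ control the other sum. ∎

**Step 3: a fair collector.** At the start of each block, create a new Q-learner for every level. Deal the episodes of the block cyclically to these $I$ Q-learners, so that each receives at least $b/(2I)$. The remaining $n-Lb$ episodes use an arbitrary policy.

Consider the Q-learner for level $\ell=(h^*,k,r)$. In its episode $t$, it sets $Q_{t,h^*}=\mathbf 1_{E_{t-1}(\ell)}$.

For $h<h^*$, suppose $x$ currently has address $(j,z)$ at step $h$. Let $t_1<\dots<t_N$ be this Q-learner's earlier episodes whose step-$h$ visit had that address. Set $Q_{t,h}(x)=1$ if $N=0$, and otherwise
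$$Q_{t,h}(x)=\min\Big\{1,\ \sum_{i=1}^N\lambda_N^iV_{t_i,h+1}(s_{t_i,h+1})+62\cdot2^{-j}+\sqrt{HL/N}\Big\},$$
where $V_{t,h}(s)=\max_aQ_{t,h}(s,a)$.

The Q-learner acts greedily through step $h^*$ and arbitrarily afterward. Greedy actions can be chosen measurably, because $E_{t-1}(\ell)$ is open and the other $Q_{t,h}$ depend only on $[x]$.

Each $V_{t,h+1}$ is determined before episode $t$ and takes values in $[0,1]$. For each address and each $N$, the Azuma–Hoeffding inequality and Lemma 2 give
$$\sum_i\lambda_N^i\big(P_hV_{t_i,h+1}(x_{t_i,h})-V_{t_i,h+1}(s_{t_i,h+1})\big)\le\sqrt{HL/N}.$$
Replacing $x_{t_i,h}$ by $x$ changes each expectation by at most $\omega_0(62r_j)\le62\cdot2^{-j}$.

Let $\underline V_h$ be the pointwise minimum of $V_{t,h}$ over this Q-learner's episodes. We have shown that $Q_{t,h}\ge P_h\underline V_{h+1}$. Thus $\underline V_h(s)\ge P_h\underline V_{h+1}(s,a)$ for all $a$ and all $h<h^*$. If the block ends at episode $t^+$, then also $\underline V_{h^*}(s)\ge\mathbf 1_{E_{t^+}(\ell)}(s,a)$, because the novel sets shrink.

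Chaining these inequalities along an arbitrary policy shows that the mean of each $V_{t,1}$ under the initial distribution is at least $U_{t^+}(\ell)$. Let $\Sigma_h=\sum_tV_{t,h}(s_{t,h})$, summed over this Q-learner's episodes. By Lemma 1,
$$\frac b{2I}\,U_{t^+}(\ell)\le2\Sigma_1+2L.$$

Greedy play gives $\Sigma_h=\sum_tQ_{t,h}(x_{t,h})$. In particular, $\Sigma_{h^*}$ is the number of this Q-learner's hits. For $h<h^*$, Lemma 2 shows that each value $V_{t,h+1}(s_{t,h+1})$ enters $\Sigma_h$ with total weight at most $1+1/H$. The first visit and the square-root bonuses of an address contribute at most $3\sqrt{HL\,n_{j,z}}$. Therefore
$$\Sigma_h\le(1+1/H)\,\Sigma_{h+1}+62\sqrt{HL}\,\operatorname{cost}_h.$$
Unrolling this and using Lemma 7 and $4e\le11$, we find that the run is $(11I,\Delta)$-fair with $\Delta\lesssim nA$. Lemma 4, and Lemma 5 with $M=\bar n$, now give
$$\sup_\pi\int e_h\,\mathrm dd_h^\pi\lesssim\operatorname{Opt}_{\bar n}(\omega,\sigma)+\omega(\varepsilon).\tag{10}$$

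**Step 4: the offline learner.** For each $h<H$, the collector reruns the policies $\pi_1,\dots,\pi_n$ with fresh randomness. Call these episodes *replay* $h$. The total budget is $Hn$. Define $e_h'$ as $e_h$, using the step-$h$ points of replay $h$.

Fix $y\in\mathcal Y$ and $r\in\mathcal R$. Let $N$ and $N'$ count the original and replayed step-$h$ points in $B(y,r)$. Given the episodes before $t$, the original and replayed points of episode $t$ fall in this ball independently with the same probability $p_t$. Since $(1+p_t/2)(1-p_t/2)\le1$, we have $\mathbb E[(3/2)^N2^{-N'}]\le1$. Markov's inequality gives $N'\ge N/2-2L$.

So for $k\in\mathcal K$ with $k\ge8L$, the replay has at least $k/4$ points within $\max\{2R_{n,h,k}(y),5\varepsilon\}$ of $y$. For $k<8L$, we have $\sigma/\sqrt k\ge1/\sqrt{8L}$. These two cases give
$$e_h'(y)\le\sqrt{8L}\,e_h(y)+5\omega(\varepsilon).\tag{11}$$

The learner computes $\hat f$ from the first $n$ episodes as in Section A.4. It then works backward from $\hat V_{H+1}=0$, setting
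$$\hat Q_h(x)=\hat f_h(x)+\hat T_h([x]),\qquad\hat V_h(s)=\max_a\hat Q_h(s,a).$$
Here $\hat T_H=0$. For $h<H$, $\hat T_h(y)$ is the mean of $\hat V_{h+1}$ over the successor states of the $k$ nearest points in replay $h$, with $k$ attaining the inner minimum in $e_h'(y)$. The learner returns the greedy policy $\hat\pi$.

The function $\hat V_{h+1}$ takes values in $[0,H]$. It is determined by the first $n$ labeled episodes and the replays with index above $h$. Condition on these and on the step-$h$ points of replay $h$. The successor states are then independent, so Hoeffding's inequality and the continuity of $P_h$ give
$$|\hat T_h(y)-P_h\hat V_{h+1}(y)|\le H\sqrt L\,e_h'(y).$$
With (8) and (11), the residual $\xi_h=\hat Q_h-f_h-P_h\hat V_{h+1}$ satisfies $|\xi_h|\lesssim e_h+\omega(\varepsilon)$ everywhere.

By telescoping, every policy satisfies $J_f(\pi)\le\mathbb E\hat V_1(s_1)-\sum_h\int\xi_h\,\mathrm dd_h^\pi$, with equality for $\hat\pi$. Hence $\operatorname{Reg}\le2\sum_h\sup_\pi\int|\xi_h|\,\mathrm dd_h^\pi$, and (10) completes the proof. ∎

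### A.6 Proof of Theorem 5

All lower bounds below apply Theorem 1 with $r=1/2$, so that balls are single points.

For the upper bounds, run a fixed policy with occupancies $d_h$ for $m$ episodes. Estimate rewards by clipped sample means, and plan with the true dynamics. By Chernoff and Gaussian tail bounds, with probability at least $1-1/n$, every pair with $md_h(x)\ge C\log n$ is estimated with error
$$O\Big(\sigma\sqrt{\log n/(m\,d_h(x))}\Big).\tag{12}$$
For $\sigma=1$, this bound holds trivially at the other pairs. The regret is at most twice the largest expected total error of a policy.

**Part (a).** Constants in this part may depend on $\alpha$ and $\beta$. Put $\vartheta=\min\{1,\beta\}$. Then $|w(u)-w(v)|=O(|u-v|^\vartheta)$, because $w(u)=u^\beta$ for $\alpha=1$ and $w'$ is bounded for $\alpha>1$. Let
$$c_0=\frac{\vartheta}{8\alpha},\qquad K=\lceil n^{c_0}\rceil,\qquad p=\frac{K^2}{10n}\le n^{-1/2}.$$
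The MDP has $K$ actions, a start state, a common state, and a rare state. From the start, action 1 leads to the rare state with probability $p$. All other transitions from the start lead to the common state.

Suppose action 1 has already been played at the start at least $2n/K$ times. The least played action $a'$ has been played there at most $n/K$ times. So some $k\in\mathcal K$ exceeds the count of $a'$ but not the count of action 1.

Let the next policy play action 1 with probability $\lambda$. Compare it with the policy that plays $a'$ surely and has the same conditional action law at the common state. Under this change:

- no first-step term of RBE decreases;
- at least one first-step term gains $1-w(1-\lambda)\ge1-e^{-\beta\lambda^\alpha}$ or more;
- each second-step probability changes by at most $p$.

Near-maximality therefore gives $\lambda^\alpha=O(Ip^\vartheta+\gamma)=O(n^{-\vartheta/4})$, so $\lambda\le1/K$ for large $n$.

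The expected number of plays of action 1 is thus at most $4n/K$. Some action at the rare state then has mean occupancy at most $4p/K^2<1/(2n)$, while a policy can reach that pair with probability $p$. For $\sigma=0$, Theorem 1 with $k=1$ gives
$$\operatorname{Risk}=\Omega(n^{2c_0-1}/\log^2n).$$

Now consider the policy that plays action 1 at the start with probability $1/2$ and otherwise acts uniformly. It gives every reachable pair probability at least $p/(2K)=K/(20n)$. With $c=c_0/2$ and $m=\lceil n^{1-c}\rceil$, (12) gives $\operatorname{Opt}_m=O(1/n)$. This proves (2).

**Part (b).** Let $K=\lceil n^{1/4}\rceil$, $p=K^2/n$, and $m=\lceil n^{12/13}\rceil$. There are $2K$ actions, a start state, an absorbing state, and $2K$ *arms*. An arm is a distribution on its own private set of second-step states:

- each of $K$ *broad* arms is uniform on $K$ states;
- each of $K$ *rare* arms has two states, with probabilities $p$ and $1-p$.

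First consider the MDP that always begins at the start state, with one action leading to each arm. Up to a constant, the objective is $\sum_aF_a(\lambda_a)$, where $\lambda_a$ is the probability of entering arm $a$. Fix a maximizer $\lambda$, whose value is finite. One type of arm has total weight at least $1/2$. The lightest arm $a^\circ$ of the other type has weight at most $1/(2K)$.

The hard MDP keeps the $K$ arms of the heavier type and the arm $a^\circ$. The actions of the other arms are redirected to a kept arm of the heavier type. Let $\Lambda\ge1/2$ be the total weight of the kept arms. An episode begins at the start state with probability $\Lambda$, and at the absorbing state otherwise.

The feasible weights on the kept arms are exactly the nonnegative vectors with sum $\Lambda$. The restriction of $\lambda$ maximizes the objective among them, since any improvement would also improve $\lambda$ in the first MDP. Let $\mathcal C$ be any collector with this mean state occupancy. As a competitor, use the policy that chooses $a^\circ$ at the start with probability $1/2$ and otherwise acts uniformly.

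*Case 1: $a^\circ$ is rare.* Take $\sigma=0$. Under $\mathcal C$, some action at the probability-$p$ state of $a^\circ$ has mean occupancy at most $p/(4K^2)<1/(2n)$. A policy can reach this pair with probability at least $p/2$. Theorem 1 with $k=1$ gives
$$\operatorname{Risk}=\Omega(n^{-1/2}/\log^2n).$$
The competitor gives probability $\Omega(n^{-3/4})$ to every reachable pair outside the absorbing state, so it learns those rewards exactly. It also learns the rewards at the absorbing state unless $1-\Lambda=O(K\log n/m)$. Hence
$$\operatorname{Opt}_m+1/m=O(n^{1/4-12/13}\log n),$$
and (2) holds.

*Case 2: $a^\circ$ is broad.* Take $\sigma=1$. Under $\mathcal C$, each state of $a^\circ$ has an action with mean occupancy at most $1/(4K^3)$. A policy can reach the set of these pairs with probability at least $1/2$. Theorem 1 with $k=\lfloor n/(2K^3)\rfloor+1$ gives
$$\operatorname{Risk}=\Omega(n^{-1/8}/\log^2n).$$
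Under the competitor, the pairs at the start state and in $a^\circ$ have probability $\Omega(1/K^2)$. A state of conditional probability $q$ in a rare arm has pairs of probability $\Omega(q/K^2)$. By (12), it contributes $O(K\sqrt{q\log n/m})$ to the expected error of a policy that enters that arm. Similarly, the absorbing state contributes $O(\sqrt{K\log n/m})$. Hence
$$\operatorname{Opt}_m+1/m=O\big(K\sqrt{\log n/m}\big)=O\big(n^{-11/52}\sqrt{\log n}\big).$$
Since $\frac{11}{52}-\frac18>\frac1{13}$, (2) holds in this case too. ∎
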